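# Sharp Conditions for Generalized Canonical Correlation Analysis to Improve Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shen, Sun, Tang and Priebe showed that, in their "similar family" of distributions, Generalized Canonical Correlation Analysis (GCCA) finds the optimal projection for classification whenever Canonical Correlation Analysis (CCA) finds it with every auxiliary dataset. We show that it suffices for one explicit weighted sum of the CCA margins to be positive, and that this threshold is sharp for the sum of correlations. When the canonical vectors are chosen jointly, the result extends to non-isotropic classes and to arbitrary loading matrices. We also give a necessary and sufficient condition for GCCA to succeed, and conditions under which every further dataset is an improvement.

## 1. Introduction

The same objects are often recorded in several datasets, of which only one is available when a new object has to be classified. The others can still guide dimension reduction. Since they may share noise as well as signal, one needs to know when pooling them is safe.

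Let $X$ be a feature vector with class label $Y\in\{1,\dots,K\}$, and let $g$ be a classifier on $\mathbb R^d$. A linear projection $A$ has error $L_A=P\{g(A'X)\ne Y\}$, and $A^*$ denotes a projection of least error. Given auxiliary features $Z_1,\dots,Z_S$, one can derive $A$ by CCA [2] from one pair $(X,Z_s)$, or by GCCA [3] from all the features.

Shen, Sun, Tang and Priebe [1] compare the two methods in a family of distributions that they call the similar family. Their main theorem says that GCCA is optimal if all the CCA projections are, and that the converse fails. This leaves four questions. Must every auxiliary feature be good on its own? Must the classes have identity second moments, as assumed there? What is the exact condition for GCCA to be optimal? Does each further feature help when the features have different distributions?

Other recovery results concern different settings. Sørensen, Kanatsoulis and Sidiropoulos [4] treat a signal shared exactly by all the views. Han, Matthes and Shen [5] allow nonlinear views, with noise independent across views. Kamai et al. [6] study correlated noise for two views. Identification conditions in joint blind source separation [7, 8] concern sources that are matched one to one across datasets. Here there are any number of views, the signal is only partly shared, and the noise has matrix-valued correlations that may exceed those of the signal.

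Our starting point is the eigenvalue certificate of global optimality of Hanafi and ten Berge [9] and Won, Zhou and Lange [10]; see [11] for a related use in a Gaussian model. The certificate is in general only sufficient. Our contributions are the sharp threshold, the bound on the Lagrange multipliers behind it, necessity in the present model, and monotonicity in the number of features.

Section 2 fixes the setting and Section 3 states the results. Section 4 discusses their scope, and Section 5 gives exactly computed examples. The proofs are collected in Section 6.

## 2. Preliminaries

Write $Z_0=X$. Every $Z_s\in\mathbb R^{m_s}$ is centered and has identity covariance, with $m_0>d$ and $m_s\ge d$. It consists of a *signal* $V_s\in\mathbb R^d$ and a *noise* $W_s\in\mathbb R^{m_s-d}$. As in [1], signals are uncorrelated with noises:

$$\Sigma_{st}=E(Z_sZ_t')=\begin{bmatrix}C_{st}&0\\0&N_{st}\end{bmatrix},\qquad s\ne t,\tag{1}$$

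where $C_{st}$ is non-singular. With $\sigma_i$ the $i$th largest singular value, put

$$c_{st}=\sigma_d(C_{st}),\quad \nu_{st}=\sigma_1(N_{st}),\quad c_s=c_{0s},\quad \nu_s=\nu_{0s},\quad c_0=\nu_0=1 .$$

An empty block has norm zero. Feature indices in sums run over $0,\dots,S$ unless stated otherwise.

**Assumption 1.** An $m_0\times d$ matrix $A$ with orthonormal columns has $L_A=L_{A^*}$ if and only if its columns span the signal coordinates of $X$.

The proof in [1] is also carried out for whitened features and a unique optimal subspace, and is then extended by further arguments. We keep both as standing hypotheses. Some normalization is needed, because the noise condition (ii) below is not invariant under linear changes of the $W_s$.

*Sequential GCCA*, the form used in [1], has $d$ steps. Each step chooses unit vectors $b_s\in\mathbb R^{m_s}$, orthogonal to the earlier choices for the same feature, that maximize

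$$\sum_{s<t}(b_s'\Sigma_{st}b_t)^r,\qquad r\ge1.\tag{2}$$

For $\rho<0$ and non-integer $r$, the power $\rho^r$ may be read as either $|\rho|^r$ or $-|\rho|^r$. *Joint GCCA*, the form studied in [10], chooses $m_s\times d$ matrices $B_s$ with $B_s'B_s=I$ that maximize

$$\sum_{s<t}\operatorname{tr}(B_s'\Sigma_{st}B_t).\tag{3}$$

In both forms, the projection $A$ consists of the vectors chosen for $X$.

A method is *optimal* if every one of its solutions has $L_A=L_{A^*}$. It *recovers the signal* if, in every solution, the vectors of all the features have zero noise parts. Recovery implies optimality. By the singular value decomposition, CCA on $(X,Z_s)$ is optimal exactly when its *margin* $c_s-\nu_s$ is positive.

Let $\mathcal A_{n+1}$ be the set of projections derived from $X$ and any $n$ of the auxiliary features. Thus $\mathcal A_2$ is the set of CCA projections.

**Definition 1** ([1]). $\mathcal A_i$ *improves* $\mathcal A_j$ in a family if the distributions for which all of $\mathcal A_j$ is optimal form a proper subset of those for which all of $\mathcal A_i$ is optimal.

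In the *class model* of [1], $V_0=U_Y$ and $V_s=q_{sY}U_Y+e_s$. Here $q_{sk}\ge0$, the vectors $U_k$ are independent of $Y$, and the errors $e_s$ are centered and independent of each other and of everything else. Put $p_k=P\{Y=k\}$, $P_k=p_kE(U_kU_k')$ and $q_{0k}=1$. Then

$$\sum_kP_k=I,\qquad C_{st}=\sum_kq_{sk}q_{tk}P_k.\tag{4}$$

The *similar family* consists of the class models that satisfy, for $1\le s<t\le S$:

- (i) isotropy: $E(U_kU_k')=I$ for every $k$;
- (ii) $\nu_{st}\le\nu_s\nu_t$;
- (iii) $(q_{sk}-q_{sl})(q_{tk}-q_{tl})>0$ for $k\ne l$.

## 3. Main Results

**Definition 2.** The *extended family* consists of the distributions that satisfy the following two conditions.

Condition (A): $\nu_{st}\le\nu_s\nu_t$ for $1\le s<t\le S$.

Condition (B): at least one of the following holds.

- (B1) Every $C_{st}$ is symmetric positive definite, and $c_{st}\ge c_sc_t$.
- (B2) For some $\theta\ge1$, $C_{st}=\theta\,C_{0s}'C_{0t}$ for all $1\le s<t\le S$.

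We call the signal *ordered* if one common rotation of the $V_s$ makes every $C_{st}$ diagonal with positive non-increasing entries. Note that (B2) also implies $c_{st}\ge c_sc_t$.

Condition (B1) holds in every class model satisfying (iii), with no isotropy. Indeed, for a unit vector $v$ the numbers $v'P_kv$ form a probability vector, so Chebyshev's sum inequality gives

$$v'C_{st}v\ge(v'C_{0s}v)(v'C_{0t}v)\ge c_sc_t.$$

The signal of such a model is ordered under (i). It is also ordered whenever $K=2$: after labeling the classes suitably, every $C_{st}$ is a non-decreasing affine function of $P_1$.

Condition (B2) with $\theta=1$ covers signals $V_s=\Phi_sV_0+e_s$ with arbitrary non-singular loadings $\Phi_s$ and arbitrary error covariances, once each $V_s$ is whitened. For $S=2$, (B2) likewise covers the class model under (i) and (iii) with arbitrary error covariances.

Put $a_r=1+\sum_{s=1}^Sc_s^r$ and define

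$$\Delta_r=\sum_{s=1}^S\frac{c_s^{2r}-\nu_s^{2r}}{c_s^r+\nu_s^{2r}/(a_r-c_s^r)}.\tag{5}$$

The $s$th term has the sign of the margin $c_s-\nu_s$. The theorem of [1] requires every term to be positive. Only the sum matters.

**Theorem 1.**

(a) In the extended family, joint GCCA is optimal if $\Delta_1>0$.

(b) In the extended family with ordered signal, and in particular in the similar family, sequential GCCA with any $r\ge1$ is optimal if $\Delta_r>0$.

(c) Fix $S\ge2$ and values $c_s\in(0,1)$, $\nu_s\in[0,1)$ for $1\le s\le S$. GCCA with $r=1$, in either form, is optimal for every member of the similar family with these values if and only if $\Delta_1\ge0$.

By (c), no better guarantee for the sum of correlations can be stated in terms of the numbers $c_s$ and $\nu_s$.

**Corollary 1.** For $2\le n\le S$, $\mathcal A_{n+1}$ improves $\mathcal A_2$ in the extended family for joint GCCA. The same holds for sequential GCCA with any $r\ge1$ in the subfamily with ordered signal, and in the similar family.

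Thus isotropy can be removed from the theorem of [1] when there are two classes, and for any number of classes if the vectors are chosen jointly. For the sequential form it cannot be removed in general.

**Proposition 1.** There are class models with $S=d=2$ and $K=4$, satisfying (ii) and (iii), in which both CCA projections are optimal and sequential GCCA with $r=1$ is not. The ratios $\nu_1/c_1$ and $\nu_2/c_2$ can be arbitrarily small.

In the rest of this section GCCA is sequential with $r=1$. To decide optimality for an individual distribution, define for $w_s\in\mathbb R^{m_s-d}$

$$Q(w)=\sum_{s<t}\Big[c_{st}\big(\|w_s\|^2+\|w_t\|^2\big)-2w_s'N_{st}w_t\Big].\tag{6}$$

**Theorem 2.** Let the signal be ordered; conditions (A) and (B) are not assumed. GCCA recovers the signal if and only if

$$Q(w)\ge0\ \text{ for all } w,\quad\text{and}\quad Q(w)>0\ \text{ whenever } \|w_0\|=\dots=\|w_S\|=1.\tag{7}$$

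Fix all the blocks other than $(N_{01},\dots,N_{0S})$. If this tuple lies outside a certain union of at most $d$ proper linear subspaces, then (7) is also necessary and sufficient for GCCA to be optimal.

The exceptional set disappears, and further features keep helping, under one more condition on the noise.

Condition (C): at least one of the following holds.

- (C1) There are unit vectors $z_0,\dots,z_S$ with $z_s'N_{st}z_t=\nu_{st}$ for all $s<t$.
- (C2) For some $\kappa\in[0,1]$, $N_{st}=\kappa N_{0s}'N_{0t}$ for all $1\le s<t\le S$.

Condition (C1) holds when the $N_{st}$ are non-negative multiples of the identity, as in the simulations of [1]. Condition (C2) holds when the auxiliary noises are uncorrelated, or are uncorrelated after regression on $W_0$.

**Theorem 3.** Consider the members of the extended family that have ordered signal and satisfy (C). In this family:

(a) GCCA is optimal if and only if (7) holds.

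(b) If GCCA is not optimal with some set of at least two auxiliary features, then one of them can be deleted so that it is still not optimal.

(c) $\mathcal A_{n+1}$ improves $\mathcal A_n$ for every $2\le n\le S$.

Statement (c) appears in [1] only for identically distributed auxiliary features. Here their signal and noise strengths may all differ.

## 4. Discussions

If the signal is shared exactly, then all $c_{st}=1$ and $Q(w)=\sum_{s<t}E(w_s'W_s-w_t'W_t)^2$. Condition (7) then says that no noise variable is common to all the features. This is the population form of the subspace intersection condition of [4], which Theorem 2 extends to partly shared signals.

As in [1], the results concern population covariances and global maximizers. Improvement is meant in the sense of Definition 1, which does not compare two projections when neither is optimal.

Three cases remain open. We do not claim that $\Delta_r$ is sharp for $r>1$. We do not settle whether sequential GCCA needs isotropy when $K=3$. Finally, (B1) allows general class moments and (B2) allows general error covariances, but we do not treat both at once.

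## 5. Numerical Examples

The examples are computed from population covariances, for sequential GCCA with $r=1$. They use two equally likely isotropic classes and the coefficients $q_{s1}=0.6$, $q_{s2}=0.4$ from the simulations in [1]. Hence $c_s=0.5$ and $c_{st}=0.26$ for $1\le s<t$. Lemma 2 below supplies distributions that satisfy Assumption 1.

### 5.1 Two auxiliary features

Let $W_0\in\mathbb R^2$, and let $W_1,W_2$ be uncorrelated scalars. Let $W_s$ have correlation $\nu_s$ with the $s$th coordinate of $W_0$ and none with the other. Then $Q$ splits into two forms $x^2-2\nu_sxy+0.76y^2$. By Theorem 3(a), GCCA is optimal if $\max(\nu_1^2,\nu_2^2)<0.76$, and is not if this maximum exceeds $0.76$.

| $(\nu_1,\nu_2)$ | optimal CCA projections | $\Delta_1$ | $\sum_{s<t}(c_{st}-\nu_{st})$ | GCCA optimal |
|---|---|---|---|---|
| $(0,\,0.8)$ | one | $0.079$ | $0.46$ | yes |
| $(0,\,0.9)$ | one | $-0.038$ | $0.36$ | no |
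| $(0.7,\,0.7)$ | none | $-0.581$ | $-0.14$ | yes |

When $\nu_1=0$, the theorem of [1] covers $\nu_2<1/2$, while Theorem 1 covers $\nu_2\le\sqrt3/2$.

The proof in [1] states that GCCA is optimal exactly when the quantity in the fourth column, written there as $h+h_1+h_2$, is positive. The last two rows show that this is neither sufficient nor necessary. Condition (7) replaces it, and Corollary 1 confirms the theorem of [1] under our standing hypotheses.

### 5.2 Many auxiliary features

Let $W_0\in\mathbb R^5$ be standard normal. For $s=1,\dots,5$ put

$$W_s=0.6\,W_0^{(s)}+0.6\,\xi+\sqrt{0.28}\,\xi_s,$$

where $\xi,\xi_1,\dots,\xi_5$ are further independent standard normals. Then $\nu_s=0.6$ and $\nu_{st}=0.36$, so the distribution is in the similar family.

With $n$ auxiliary features, minimizing $Q$ over $w_0$ leaves a form with least eigenvalue $0.6-0.1n-0.72/n$.

| $n$ | 1 | 2 | 3 | 4 | 5 |
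|---|---|---|---|---|---|
| least eigenvalue | $-0.22$ | $0.04$ | $0.06$ | $0.02$ | $-0.044$ |

Here $\sum_{s\ge1}N_{0s}w_s=0$ forces $w_s=0$ for all $s\ge1$. By (13) below, optimality is therefore equivalent to recovery. So GCCA is optimal with any two, three or four of the features, but not with all five. Condition (C) cannot simply be dropped from Theorem 3, even when the auxiliary features are equal in law.

## 6. Proofs

### 6.1 Two lemmas

For $x\in\mathbb R^{S+1}$ define

$$R_r(x)=\sum_{s<t}\big[c_s^rc_t^r(x_s^2+x_t^2)-2\nu_s^r\nu_t^rx_sx_t\big].$$

**Lemma 1.** The least eigenvalue of $R_r$ has the same sign as $\Delta_r$.

*Proof.* Put $\alpha_s=c_s^r$, $\beta_s=\nu_s^r$, $a=a_r$ and $D_s=\alpha_s(a-\alpha_s)+\beta_s^2>0$. Then $R_r(x)=\sum_sD_sx_s^2-(\sum_s\beta_sx_s)^2$. By the Cauchy–Schwarz inequality and its equality case, the sign in question is that of $1-\sum_s\beta_s^2/D_s$. Since $D_0=a$,

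$$1-\sum_{s=0}^S\frac{\beta_s^2}{D_s}=\sum_{s=1}^S\Big(\frac{\alpha_s}a-\frac{\beta_s^2}{D_s}\Big)=\frac1a\sum_{s=1}^S\frac{(a-\alpha_s)(\alpha_s^2-\beta_s^2)}{D_s}=\frac{\Delta_r}a.\qquad\square$$

**Lemma 2.** Let $K\ge2$, let $P_1,\dots,P_K$ be positive definite with sum $I$, and let $q_{sk}\ge0$ satisfy $\sum_kq_{sk}^2P_k\preceq I$. Fix any covariance matrix for $(W_0,\dots,W_S)$ with identity diagonal blocks. There are a class model with these parameters and a classifier for which Assumption 1 holds.

*Proof.* Take $p_k=1/K$ and $U_k=\rho_k\omega_k$, with independent factors. The vector $\omega_k$ is drawn from an orthonormal eigenbasis of $P_k$, with probabilities proportional to the eigenvalues, and is given a fair random sign. The radius $\rho_k$ takes two positive values, with $E\rho_k^2=K\operatorname{tr}P_k$, and no value is used by two classes. Then $EU_k=0$ and $p_kE(U_kU_k')=P_k$.

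Let $e_s$ be normal with covariance $I-\sum_kq_{sk}^2P_k$. Let the noises be jointly normal and independent of the rest. Put $g(x)=k$ if $\|x\|$ is a value of $\rho_k$, and $g(x)=1$ if there is no such $k$.

If $A$ spans the signal coordinates, then $\|A'X\|=\rho_Y$ and $L_A=0$. Otherwise, given $V_0$, $\|A'X\|^2$ is a non-constant polynomial in $W_0$ and has no atoms. Hence $L_A=1-1/K$. $\square$

### 6.2 Proof of Theorem 1(a)

Rotating each $V_s$ separately does not affect the claim. We first show that, after suitable rotations, the matrices $\Lambda_s=\sum_{t\ne s}C_{st}$ are symmetric and satisfy

$$\Lambda_s\succeq\Big(\sum_{t\ne s}c_sc_t\Big)I,\qquad \sum_{s\ne t}v_s'C_{st}v_t\le\sum_sv_s'\Lambda_sv_s\quad\text{for all }v_0,\dots,v_S\in\mathbb R^d.\tag{8}$$

Under (B1) no rotation is needed. The first inequality is immediate, and the second is $\sum_{s<t}(v_s-v_t)'C_{st}(v_s-v_t)\ge0$.

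Under (B2), put $T_0=\theta^{-1/2}I$ and $T_s=\theta^{1/2}C_{0s}$, so that $C_{st}=T_s'T_t$ for all $s\ne t$. Let $\tau_s=\sigma_d(T_s)$, $\tau=\sum_s\tau_s$ and $\bar\tau=\sum_s\sigma_1(T_s)$. Then $\tau_s\tau_t\ge c_sc_t$ for $s\ne t$.

We obtain the rotations from the fixed point equation for Gaussian Wasserstein barycenters [12, 13], whose existence argument we repeat. For $M\succ0$ let $J_s=(MT_sT_s'M)^{1/2}$. The square root is operator monotone, so

$$\tau_sM\preceq J_s\preceq\sigma_1(T_s)M.$$

Hence the continuous map $M\mapsto(\sum_sJ_s)^{1/2}$ preserves the compact convex set $\{\tau I\preceq M\preceq\bar\tau I\}$. By Brouwer's theorem it has a fixed point $M$ there. Put $J=\sum_sJ_s=M^2$.

Write $MT_s=J_sO_s'$ with $O_s$ orthogonal, and replace $V_s$ by $O_s'V_s$. Then $C_{st}$ becomes $J_sJ^{-1}J_t$, and $\Lambda_s=J_s-J_sJ^{-1}J_s$ is symmetric. Moreover,

$$0\prec\Lambda_s^{-1}=J_s^{-1}+(J-J_s)^{-1}\preceq\Big(\frac1{\tau_s}+\frac1{\tau-\tau_s}\Big)M^{-1}\preceq\frac{1}{\tau_s(\tau-\tau_s)}I .$$

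This gives the first inequality in (8). With $\bar v=J^{-1}\sum_sJ_sv_s$, the right side of the second inequality minus its left side is $\sum_s(v_s-\bar v)'J_s(v_s-\bar v)\ge0$. This proves (8).

Now split $B_s$ into its signal rows $G_s$ and its noise rows $H_s$, and put $x_s=\|H_s\|_F$. Since $G_s$ is square and $G_s'G_s+H_s'H_s=I$, the matrix $I-G_sG_s'$ is positive semidefinite with trace $x_s^2$.

Let $f$ be the objective (3). Its value at $G_s=I$, $H_s=0$ is $f^*=\frac12\sum_s\operatorname{tr}\Lambda_s$. Applying (8) column by column, and then (A), gives

$$2(f^*-f)\ge\sum_s\operatorname{tr}\big(\Lambda_s(I-G_sG_s')\big)-2\sum_{s<t}\nu_{st}x_sx_t\ge R_1(x).\tag{9}$$

At a maximizer the left side is at most zero. If $\Delta_1>0$, Lemma 1 forces $x=0$. $\square$

### 6.3 Proof of Theorem 1(b)

Use coordinates in which the $C_{st}$ are diagonal and non-increasing. Write $b_s=(v_s,w_s)$, $u_s=\|v_s\|$ and $x_s=\|w_s\|$. Call a tuple $(b_s)$ *clean* if every $w_s=0$.

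Let *problem $i$* be the maximization of (2) over unit vectors whose first $i-1$ coordinates vanish. In this problem let $\gamma_{st}\ge c_{st}$ be the $i$th diagonal entry of $C_{st}$, and put $f_i=\sum_{s<t}\gamma_{st}^r$. A clean tuple has value at most $f_i$, and the $i$th coordinate vectors attain $f_i$.

A clean maximizer therefore has $|v_s'C_{st}v_t|=\gamma_{st}$ for every pair. This forces $v_s=\pm v$ for a single unit vector $v$ with $C_{st}v=\gamma_{st}v$ for every pair. An orthogonal map of this common eigenspace, within coordinates $i,\dots,d$, sends $v$ to the $i$th coordinate vector and changes no $C_{st}$.

By induction, as long as the earlier steps were clean, step $i$ of GCCA is problem $i$ up to such maps. Hence *GCCA recovers the signal if and only if all maximizers of problems $1,\dots,d$ are clean.* This uses only that the signal is ordered.

In problem $i$ we have $|b_s'\Sigma_{st}b_t|\le\gamma_{st}u_su_t+\nu_{st}x_sx_t$ and $u_su_t+x_sx_t\le1$. Convexity of $y\mapsto y^r$ gives

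$$|b_s'\Sigma_{st}b_t|^r\le\gamma_{st}^ru_su_t+\nu_{st}^rx_sx_t.$$

Also,

$$2-2u_su_t=(u_s-u_t)^2+x_s^2+x_t^2.\tag{10}$$

So the objective $f$ satisfies

$$2(f_i-f)\ge\sum_{s<t}\big[c_{st}^r(x_s^2+x_t^2)-2\nu_{st}^rx_sx_t\big]\ge R_r(x),\tag{11}$$

where the last step uses (A) and (B). If $\Delta_r>0$, Lemma 1 shows that every maximizer is clean. $\square$

### 6.4 Proof of Theorem 2

For $r=1$ we keep the noise terms exactly. By (10), in problem $i$,

$$2(f_i-f)\ge\sum_{s<t}\gamma_{st}(u_s-u_t)^2+Q(w).\tag{12}$$

Equality holds in problem $d$ when each $v_s$ is a non-negative multiple of the $d$th coordinate vector.

Suppose (7) holds. At a maximizer both terms on the right of (12) vanish. So the $u_s$ are equal, the $x_s$ are equal, and $Q(w)=0$. By (7) and homogeneity, $w=0$.

Suppose (7) fails. There are two cases.

- If $Q(w)<0$ for some $w$, use noise parts $\varepsilon w_s$ in problem $d$. Then $u_s=1-O(\varepsilon^2)$, and the equality case of (12) gives $2(f_d-f)=\varepsilon^2Q(w)+O(\varepsilon^4)$. This is negative for small $\varepsilon$, so no maximizer is clean.
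- Otherwise $Q\ge0$, and $Q(w)=0$ for some $w$ with unit blocks. Then the maximum in problem $d$ is $f_d$, and the non-clean tuple $b_s=(0,w_s)$ attains it.

This proves the first claim.

Now suppose GCCA is optimal but does not recover the signal. Let $i$ be the first index for which problem $i$ has a non-clean maximizer. Every maximizer of problem $i$ is part of a GCCA solution, so it has $w_0=0$. Its vector $b_0$ maximizes $b_0'\sum_{s\ge1}\Sigma_{0s}b_s$ on the unit sphere of a subspace containing all the noise coordinates. The noise part of $\sum_{s\ge1}\Sigma_{0s}b_s$ must therefore vanish. So every maximizer of problem $i$ satisfies

$$w_0=0,\qquad\sum_{s\ge1}N_{0s}w_s=0.\tag{13}$$

In particular, problem $i$ has the same maximizers as its restriction to $w_0=0$.

The restricted problems do not involve $N_{01},\dots,N_{0S}$. For each restricted problem that has a non-clean maximizer, fix one in advance. For that maximizer, (13) confines $(N_{01},\dots,N_{0S})$ to a proper linear subspace. Outside these at most $d$ subspaces, optimality implies recovery. $\square$

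### 6.5 Proof of Theorem 3

Put $y_s=N_{0s}w_s$ for $s\ge1$. We shall use the inequality

$$w_s'N_{st}w_t\le\kappa\,y_s'y_t\qquad(1\le s<t\le S).\tag{14}$$

Under (C2) it holds for every $w$. Under (C1), replace each $w_s$ by $x_sz_s$, where $x_s=\|w_s\|$. This preserves the norms and does not decrease any $w_s'N_{st}w_t$. It also gives $y_s=\nu_sx_sz_0$, so that (14) holds with $\kappa=1$ by (A). We may therefore assume (14) for each extremal $w$ chosen below.

**(a)** By Theorem 2 it suffices to show that optimality implies recovery. If it did not, some non-clean maximizer would satisfy (13) and (14). Then

$$2\sum_{s<t}w_s'N_{st}w_t\le\kappa\Big(\Big\|\sum_{s\ge1}y_s\Big\|^2-\sum_{s\ge1}\|y_s\|^2\Big)\le0 .$$

So $Q(w)>0$, which contradicts (12) at a maximizer.

**(b)** The hypotheses pass to subsets of the auxiliary features, so we may assume that the set is $\{1,\dots,S\}$ with $S\ge2$. Let $Q_{-j}$ be the form (6) with feature $j$ deleted. By (a), condition (7) fails for $Q$, and we must show that it fails for some $Q_{-j}$ with $j\ge1$.

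Put $\lambda_s=\sum_{t\ne s}c_{st}$. Let $-\mu$ be the minimum of $Q(w)$ subject to $\sum_{s\ge1}x_s^2=1$, with $w_0$ free. It exists because $\lambda_0>0$, and $\mu\ge0$ because (7) fails. Any multiple $w$ of a minimizer satisfies $Q(w)=-\mu\sum_{s\ge1}x_s^2$ and

$$\lambda_0w_0=\sum_{s\ge1}y_s,\qquad(\lambda_s+\mu)w_s=\sum_{t\ne s}N_{st}w_t\quad(s\ge1).\tag{15}$$

By (15), the terms of $Q(w)$ that involve $j\ge1$ add up to $\sum_{t\ne j}c_{jt}(x_t^2-x_j^2)-2\mu x_j^2$. Hence

$$Q_{-j}(w)=-\mu\Big(\sum_{s\ge1}x_s^2-2x_j^2\Big)-\sum_{t\ne j}c_{jt}(x_t^2-x_j^2).\tag{16}$$

If $\mu=0$, then $Q\ge0$, and we can take $w$ to be a zero of $Q$ with unit blocks. Then $Q_{-j}(w)=0$, so (7) fails for $Q_{-j}$.

Let $\mu>0$. We claim that $x_s<x_0$ for some $s\ge1$. By (14) and (15), for all $s\ge1$,

$$(\lambda_s+\mu)x_s^2\le y_s'w_0+\kappa\,y_s'(\lambda_0w_0-y_s).\tag{17}$$

If $w_0=0$, this forces $w=0$. So we may scale $w$ to have $x_0=1$.

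The numbers $\chi_s=y_s'w_0$ satisfy $\sum_{s\ge1}\chi_s=\lambda_0=\sum_{s\ge1}c_s$. Choose $s\ge1$ with $\chi_s\le c_s$. Since $\|y_s\|^2\ge\chi_s^2$, the right side of (17) is at most $\varphi(\chi_s)$, where $\varphi(\chi)=\chi+\kappa\chi(\lambda_0-\chi)$. For $\chi\le c_s$ we have $\varphi'(\chi)\ge1-\kappa c_s\ge0$, because $\lambda_0\ge c_s$. Therefore

$$(\lambda_s+\mu)x_s^2\le\varphi(c_s)\le c_s+c_s(\lambda_0-c_s)\le\lambda_s,$$

where the last step uses $c_{st}\ge c_sc_t$. Hence $x_s<1$, as claimed.

Now choose $j\ge1$ with $x_j$ least. The first term of (16) is non-positive because $S\ge2$. The second is negative because $x_j\le x_t$ for all $t$ and $x_j<x_0$. Thus $Q_{-j}(w)<0$.

**(c)** The inclusion in Definition 1 follows from (b). To see that it is proper, take the signal of Section 5 and scalar noises $W_s=\nu W_0+\sqrt{1-\nu^2}\,\xi_s$, with independent standard normals $W_0,\xi_1,\dots,\xi_S$. Conditions (A) and (C2) hold.

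With $n$ features, minimizing $Q$ over $w_0$ leaves a form with least eigenvalue $0.5+0.26(n-1)-(n+1)\nu^2$. This is positive exactly when $\nu^2<0.26-0.02/(n+1)$. The threshold increases strictly with $n$, so we can choose $\nu^2$ strictly between its values at $n-1$ and $n$. $\square$

### 6.6 Proof of Theorem 1(c) and Corollary 1

Suppose $\Delta_1\ge0$. In the similar family $C_{st}=c_{st}I$, and (iii) gives $c_{st}>c_sc_t$ for $1\le s<t$. The middle expressions of (9) and (11), with $r=1$, are thus at least

$$R_1(x)+\sum_{1\le s<t}(c_{st}-c_sc_t)(x_s^2+x_t^2).$$

By Lemma 1, $R_1\ge0$. At a maximizer we get first $x_s=0$ for $s\ge1$, and then $R_1(x)=(a_1-1)x_0^2=0$. So both forms of GCCA are optimal.

Suppose $\Delta_1<0$. Take two equally likely isotropic classes with $q_{s1}=c_s+\delta$ and $q_{s2}=c_s-\delta$, and scalar noises $W_s=\nu_sW_0+\sqrt{1-\nu_s^2}\,\xi_s$. For small $\delta>0$, Lemma 2 gives a member of the similar family with $c_{st}=c_sc_t+\delta^2$ for $1\le s<t$. It satisfies (C2) with $\kappa=1$.

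As $\delta\to0$, $Q$ tends to $R_1$. By Lemma 1, $Q$ takes a negative value for small $\delta$. By Theorem 3(a), sequential GCCA is not optimal.

For the joint form, append to the first $d-1$ coordinate vectors a tuple of value greater than $f_d$ from Section 6.4. This shows that the maximum of (3) exceeds $f^*$.

Suppose a maximizer had $H_0=0$. The Lagrange condition for $B_0$ puts the columns of $\sum_{s\ge1}\Sigma_{0s}B_s$ in the range of $B_0$, so $\sum_{s\ge1}N_{0s}H_s=0$. The noise then contributes $-\frac12\sum_{s\ge1}\|N_{0s}H_s\|_F^2\le0$ to (3), while the signal contributes at most $f^*$ by (8). This is a contradiction, which proves Theorem 1(c).

For Corollary 1, if all the CCA projections are optimal, then every term of (5) is positive for every subset of features. Theorem 1(a) and (b) give the inclusion. For properness, use the model just constructed with $\nu_1=c_1$ and $\nu_s=0$ for $s\ge2$. CCA on $(X,Z_1)$ is not optimal, but $\Delta_r>0$ for every set of at least two features. $\square$

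### 6.7 Proof of Proposition 1

Let $C_{st}=\varepsilon\bar C_{st}$, where

$$\bar C_{01}=\begin{bmatrix}225&-20\\-20&2\end{bmatrix},\qquad \bar C_{02}=\sqrt2\begin{bmatrix}14&11\\11&9\end{bmatrix},\qquad \bar C_{12}=\sqrt2\begin{bmatrix}3&6\\6&14\end{bmatrix}.$$

These matrices are positive definite. Take scalar noises with $N_{01}=\varepsilon\eta$ and $N_{02}=N_{12}=0$, where $0<\eta\le1/5$ is arbitrary. Condition (ii) holds. The least eigenvalue of $\bar C_{01}$ is at least $\det\bar C_{01}/\operatorname{tr}\bar C_{01}=50/227>\eta$, so both CCA projections are optimal.

To realize these blocks by a class model, take

$$(q_{1k})=(0,\delta^3,\delta^2,\delta^{-1}),\qquad(q_{2k})=(0,\delta^4,\delta,\delta^{-1}).$$

They satisfy (iii) for $0<\delta<1$. The equations (4) for $C_{01},C_{02},C_{12}$ form a linear system in $(\delta^3P_2,\ \delta P_3,\ \delta^{-2}P_4)$, with coefficient rows $(1,\delta,\delta)$, $(\delta,1,\delta)$ and $(\delta^4,\delta^2,1)$.

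The coefficient matrix tends to the identity as $\delta\to0$. So for a fixed small $\delta$, the solution $P_2,P_3,P_4$ is positive definite and proportional to $\varepsilon$. For small $\varepsilon$, Lemma 2 applies with $P_1=I-P_2-P_3-P_4$.

Write $v_0=(\xi_0,\zeta_0)$, $v_1=(\xi_1,\zeta_1)$ and $v_2=(\xi_2-\zeta_2,\ \xi_2+\zeta_2)/\sqrt2$, so that $\xi_s^2+\zeta_s^2+w_s^2=1$. The objective divided by $\varepsilon$ is

$$\bar f=225\xi_0\xi_1+25\xi_0\xi_2+9\xi_1\xi_2+20\zeta_0(\xi_2-\xi_1)+20\zeta_1(\xi_2-\xi_0)+3\zeta_2(\xi_1-\xi_0)+\psi,$$

where $\psi=2\zeta_0(\zeta_1-\zeta_2)+8\zeta_1\zeta_2+\eta w_0w_1$. Weighting the three constraints by $250$, $234$ and $34$ gives

$$\begin{aligned}518-2\bar f={}&\big(3(\xi_2-\xi_1)-\tfrac{20}3\zeta_0\big)^2+\big(5(\xi_2-\xi_0)-4\zeta_1\big)^2+\big(15(\xi_1-\xi_0)-\tfrac15\zeta_2\big)^2\\&+\big(250-\tfrac{400}9\big)\zeta_0^2+218\zeta_1^2+\big(34-\tfrac1{25}\big)\zeta_2^2+250w_0^2+234w_1^2+34w_2^2-2\psi.\end{aligned}$$

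The second line is a strictly diagonally dominant form in $(\zeta,w)$, hence positive definite. The first step of GCCA therefore gives $\xi_0=\xi_1=\xi_2=\pm1$.

The second step maximizes $\psi$ subject to $\zeta_s^2+w_s^2=1$. If $w_0=0$, then $\psi\le8$, as one checks at the vertices of the cube $[-1,1]^3$. But $w_0=\zeta_2=1$, with $(\zeta_1,w_1)$ proportional to $(8,\eta)$, gives $\psi=\sqrt{64+\eta^2}>8$. So every maximizer has $w_0\ne0$, and sequential GCCA is not optimal. $\square$

### 6.8 Comments

Inequalities (9) and (12) are the certificates of [9, 10], evaluated at the signal. The certificate is necessary in Theorem 2 because $Q$ is also the second variation of the objective. A comparison of pure signal with pure noise misses this: GCCA can fail by tilting the vectors of different features toward the noise at different rates.

In Proposition 1, the first step picks different signal directions in different features. The remaining signal correlations of $X$ with $Z_1$ and $Z_2$ then cancel, so an arbitrarily weak noise correlation pulls the second vector off the signal. The bound on $\Lambda_s$ in (8) rules out such cancellation in the joint form.
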